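\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{A Sharp Energy Threshold for Strict Equilibria and Loss of One Dimension in a Quadratic First-Order Mean Field Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the relaxed Lagrangian model of Mendico, Wang and Xu, every agent obeys an integral bound on its control. We study this budget in the simplest convex case: $\dot\gamma=u$ on $\T^d$, running cost $\frac12|u|^2+F(x,m)$, and $\int_0^T|u|^2dt\le R$. The budget has no effect if $|D_xF|\le\sqrt{3R/T^3}$. For $RT\le 1/100$ and any larger bound on $|D_xF|$, we construct a smooth coupling and a smooth initial density whose only equilibrium is not strict: all but an arbitrarily small fraction of the agents randomize over a continuum of curves. Hence convexity does not give strict equilibria in this model. The same construction can make these agents collapse onto a hypersurface, or have a singular distribution at every positive time. If the gradient bound is dropped, the coupling can be taken monotone. Conversely, for $C^2$ couplings and bounded initial densities, the optimal curves from almost every point lie in a one-parameter family, and at each time a ball of radius $r$ carries mass $O(r^{d-1})$.

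\medskip
\noindent\textbf{Keywords.} Mean field games, relaxed controls, strict equilibria, isoperimetric constraint, Abel equation.
\end{abstract}

\section{Introduction}

Agents in a large population often have a finite resource to spend, such as the charge of a battery. The simplest deterministic model of this situation asks each agent to solve
\begin{equation}\label{model}
\min_\gamma\int_0^T\Big(\frac12|\dot\gamma(t)|^2+F(\gamma(t),m(t))\Big)dt
\quad\text{subject to}\quad \gamma(0)=x,\quad E(\gamma):=\int_0^T|\dot\gamma|^2dt\le R,
\end{equation}
where $m(t)$ is the distribution of the population. A constraint of this kind is built into the relaxed Mean Field Control (MFC) equilibria of Mendico, Wang and Xu \cite{MWX}, where it provides compactness for non-convex Lagrangians. According to \cite[Theorem 2(2)]{MWX}, convex data admit a \emph{strict} equilibrium, in which the initial position of an agent determines its control. We ask how far such a statement can hold.

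Without the constraint the picture is well known. If $F$ is $C^2$ in space and $m_0$ has a bounded density, then almost every agent has a unique optimal curve, the agents follow a feedback, and $m(t)$ keeps a bounded density \cite{LL,Car,CH,FS}. An energy bound also appears in \cite{FS}, but it is chosen so large that it never binds. For relaxed problems under a convexity condition, Lacker \cite{Lac} obtains Markovian equilibria by changing the law of the paths while keeping its time marginals.

Failures of purity are known in other settings. They occur in abstract anonymous games \cite{RSY}, in a game where the players must split evenly between two controls \cite[Example 5.3]{BN}, and in a control problem built on Wasserstein barycenters \cite[Section 8.3]{CLOS}. Dirac masses can form at the vertices of a network \cite{AMMT}. We know of no earlier example of either phenomenon on the torus with a quadratic control cost, a smooth coupling and a smooth initial density. We show that the budget produces both, we find the exact value of $R$ at which this starts when $RT$ is small, and we prove matching bounds on the loss of regularity.

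\subsection*{The role of the budget}

The Lagrange multiplier of the constraint acts as an additional inertia. A minimizer of \eqref{model} solves
\[
\ddot\gamma=\sigma D_xF(\gamma,m(t)),\qquad \dot\gamma(T)=0,
\]
for some $\sigma\in(0,1]$. The gradient of the value function determines $\dot\gamma(0)/\sigma$, but it does not determine $\sigma$. One may add the remaining budget to the state, as in \cite{KV}. The population then starts on a hypersurface of the enlarged space, where almost everywhere differentiability gives no information.

To exploit the free parameter, we need a potential for which an open set of pairs $(x,\sigma)$ yields curves that stop at time $T$, spend exactly the energy $R$, and are globally optimal. Our potential consists of a uniform force, a travelling step, a braking pulse and a travelling wall. An algebraic identity makes all agents leave the pulse with the same velocity, whatever their inertia. The wall brings them to rest. Its profile is found by solving an Abel equation, as in the classical tautochrone problem, so that the total energy is constant. Finally, a small second group of agents serves as a clock, which turns this time-dependent potential into an autonomous coupling.

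\subsection{Assumptions}

Fix $d\ge1$ and $T,R>0$, and put
\[
\Lambda_*:=\sqrt{3R/T^3}.
\]
We work in the setting of \cite{MWX} with $n=d$, $p=1$, $q=2$ and
\[
f(x,u,\nu)=u,\qquad L(x,u,\nu)=\tfrac12|u|^2+F(x,\nu).
\]
The positive results use two assumptions.
\begin{itemize}
\item[\bf(A1)] $F$, $D_xF$ and $D^2_xF$ exist and are continuous on $\T^d\times\PP(\T^d)$.
\item[\bf(A2)] The initial distribution $m_0$ has a bounded density.
\end{itemize}
The examples are much more regular. We call $F$ a \emph{smooth coupling} if
\[
F(x,\nu)=\int_{\T^d}\mathcal K(x,y)\,\nu(dy)+G\Big(x,\int_{\T^d}\varphi\,d\nu\Big)
\]
with real functions $\mathcal K,G,\varphi$ of class $C^\infty$. We call it \emph{monotone} if, as in \cite{LL},
\[
\int_{\T^d}\big(F(x,\nu)-F(x,\nu')\big)(\nu-\nu')(dx)\ge0,\qquad\forall\,\nu,\nu'\in\PP(\T^d).
\]
A smooth coupling is Lipschitz in $\nu$ for the Kantorovich--Rubinstein distance, and the hypotheses (L1)--(L4) and (F1)--(F3) of \cite{MWX} all hold. So does the convexity hypothesis of \cite[Theorem 2]{MWX}, because the set appearing there is
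\[
\{(\lambda,w,v):\ \lambda\ge\tfrac12|v|^2+F(x,m(t)),\ w\ge|v|^2\}.
\]

\subsection{Main results}

Let $\PP_U^R$ be the set of measures $\mu=dt\otimes\mu_t$ on $[0,T]\times\R^d$ with $\mu_t\in\PP(\R^d)$ and $\int|u|^2d\mu\le R$. Let $\Gamma_T^R$ be the set of absolutely continuous curves $\gamma:[0,T]\to\T^d$ with $E(\gamma)\le R$. It is compact for uniform convergence. Let $\PP_R$ be the set of probability measures on $\Gamma_T^R\times\PP_U^R$ under which $\gamma(0)$ has law $m_0$ and, almost surely, $\dot\gamma(t)=\int u\,\mu_t(du)$ for a.e.\ $t$. For a continuous flow $m:[0,T]\to\PP(\T^d)$, set
\[
J^m(\gamma,\mu):=\int_0^T\!\!\int_{\R^d}L(\gamma(t),u,m(t))\,\mu(dt,du).
\]

\begin{definition}[\cite{MWX}]
A measure $P\in\PP_R$, with flow $m(t):=e_t\sharp\pi_1\sharp P$, is a \textbf{relaxed MFC equilibrium} if it minimizes $P'\mapsto\int J^m\,dP'$ over $\PP_R$. It is \textbf{strict} if there is a Borel map $u:[0,T]\times\T^d\to\R^d$ such that $\mu=dt\otimes\delta_{u(t,\gamma(0))}$ for $P$-a.e.\ $(\gamma,\mu)$.
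\end{definition}

We begin with what remains true for every budget.

\begin{theorem}\label{thm1}
Assume (A1) and (A2). Let $P$ be a relaxed MFC equilibrium with flow $m$.
\begin{enumerate}
\item[(1)] For a.e.\ $x\in\T^d$ there is $p(x)\in\R^d$ such that every minimizer of \eqref{model} solves
\begin{equation}\label{ivp}
\ddot\gamma=\sigma D_xF(\gamma,m(t)),\qquad\gamma(0)=x,\qquad\dot\gamma(0)=\sigma p(x)
\end{equation}
for some $\sigma\in(0,1]$.
\item[(2)] For every $t\in[0,T]$ there is $C>0$ such that $m(t)(\mathbb B_r)\le Cr^{d-1}$ for all balls $\mathbb B_r$ of radius $r\le1$.
\item[(3)] If $|D_xF|\le\Lambda_*$, then $P$ is strict and every $m(t)$ has a bounded density.
\end{enumerate}
\end{theorem}

Point (3) is the classical regime, and we include it to locate the threshold. Our principal result shows that the free parameter in (1), the exponent in (2) and the constant in (3) are all optimal.

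\begin{theorem}\label{thm2}
Let $d\ge1$, $RT\le1/100$, $\Lambda>\Lambda_*$ and $\eps\in(0,1)$. For each of the properties below, there are a measure $m_0$ with a $C^\infty$ density and a smooth coupling with $|D_xF|\le\Lambda$ which admit exactly one relaxed MFC equilibrium $P$, and $P$ has that property.
\begin{enumerate}
\item[(a)] For $x$ in a set of $m_0$-measure $1-\eps$, the law of $\gamma$ given $\gamma(0)=x$ has no atoms. In particular, no strict equilibrium exists. Moreover, no Borel field $v$ satisfies $\dot\gamma(t)=v(t,\gamma(t))$ almost everywhere with respect to $dt\otimes P$.
\item[(b)] $P$ is strict, and there are $T_1<T$ and $c\in\T$ such that $m(t)(\{x_1=c\})=1-\eps$ for all $t\in[T_1,T]$.
\item[(c)] $P$ is strict, and for every $t\in(0,T]$ the singular part of $m(t)$ with respect to Lebesgue measure has mass $1-\eps$.
\end{enumerate}
In each case, $P$ is also the only relaxed MFC equilibrium for $m_0$ and a second smooth coupling which is monotone. No gradient bound is claimed for this second coupling.
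\end{theorem}

\begin{corollary}\label{cor}
Let $RT\le1/100$ and $\Lambda>0$. A strict relaxed MFC equilibrium exists for every smooth initial density and every smooth coupling with $|D_xF|\le\Lambda$ if and only if
\[
R\ge\Lambda^2T^3/3.
\]
\end{corollary}

\begin{remark}
Theorem \ref{thm2}(a) is a counterexample to Theorem 2(2) and to Proposition 3.1 of \cite{MWX}. That proposition replaces the control by its conditional law given $(t,\gamma(t))$ and keeps the law of the curves. The curves would then follow a common field $v$, which (a) excludes. Our examples do not contradict the existence of relaxed equilibria, \cite[Theorem 1]{MWX}.
\end{remark}

\begin{remark}
The number $1/100$ is not optimized, but Corollary \ref{cor} needs some bound on $RT$. Comparison with a constant curve shows that unconstrained minimizers satisfy $E\le\sqrt d\,\Lambda T$. So the budget has no effect when $\Lambda\le R/(\sqrt d\,T)$, and this number exceeds $\Lambda_*$ if $RT>3d$.
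\end{remark}

\noindent{\bf Structure of this paper.} Section \ref{sec2} proves Theorem \ref{thm1}. Section \ref{sec3} contains the construction and the proofs of Theorem \ref{thm2} and Corollary \ref{cor}. Appendix \ref{appA} collects notation, Appendix \ref{appB} proves a lemma on singular measures, and Appendix \ref{appC} solves the Abel equation.

\section{Regularity of relaxed MFC equilibria}\label{sec2}

\subsection{Proof of the properties of optimal curves}

Assume (A1) and fix a continuous flow $m$. In this section we write $W(t,x):=F(x,m(t))$. Define
\[
\A^m(\gamma):=\frac12E(\gamma)+\int_0^TW(t,\gamma(t))\,dt,\qquad
U(x):=\min\{\A^m(\gamma):\gamma\in\Gamma_T^R,\ \gamma(0)=x\}.
\]
A curve $\gamma\in\Gamma_T^R$ is \emph{optimal} for $m$ if $\A^m(\gamma)=U(\gamma(0))$. Translations preserve $E$, so $U$ is Lipschitz. Since $\A^m$ is lower semicontinuous, the optimal curves form a compact set.

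\begin{lemma}\label{reduction}
A measure $P\in\PP_R$ minimizes $\int J^m\,dP$ if and only if, for $P$-a.e.\ $(\gamma,\mu)$, the curve $\gamma$ is optimal for $m$ and $\mu=dt\otimes\delta_{\dot\gamma(t)}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $J^m(\gamma,\mu)\ge\A^m(\gamma)\ge U(\gamma(0))$ almost surely. The first inequality is an equality only if $\mu_t=\delta_{\dot\gamma(t)}$ for a.e.\ $t$. The Kuratowski--Ryll-Nardzewski theorem gives a Borel choice of an optimal curve from each point, so the lower bound $\int U\,dm_0$ is attained.
\end{proof}

From now on we identify an equilibrium with its first marginal. Thus an equilibrium is a measure $P\in\PP(\Gamma_T^R)$ with $e_0\sharp P=m_0$ that is carried by the optimal curves for its own flow. It is strict exactly when, almost surely, $\gamma$ is a Borel function of $\gamma(0)$.

Let $\mathcal H:=\{h\in H^1([0,T];\R^d):h(0)=0\}$.

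\begin{lemma}\label{KKT}
If $\gamma$ is optimal, there is $\sigma\in(0,1]$ such that
\begin{equation}\label{EL}
\ddot\gamma=\sigma D_xW(t,\gamma),\qquad\dot\gamma(T)=0,\qquad(1-\sigma)(R-E(\gamma))=0.
\end{equation}
For any such $\sigma$, the bilinear form
\[
Q(h,k):=\int_0^T\big(\dot h\cdot\dot k+\sigma D^2_xW(t,\gamma)h\cdot k\big)dt
\]
is positive semidefinite on $\mathcal H_\gamma:=\{h\in\mathcal H:\int_0^T\dot h\cdot\dot\gamma\,dt=0\}$.
\end{lemma}

\begin{proof}
If $E(\gamma)<R$, these are the usual conditions at a local minimum, with $\sigma=1$. Suppose $E(\gamma)=R$. The differential of $E$ at $\gamma$ is nonzero, so there is $\lambda\ge0$ such that $\gamma$ is critical for $\A^m+\frac\lambda2E$ along $\mathcal H$. This is \eqref{EL} with $\sigma=1/(1+\lambda)$.

Let $x=\gamma(0)$ and take $h\in\mathcal H_\gamma$ with $E(h)=R$. The curves $x+(\gamma-x)\cos\alpha+h\sin\alpha$ all have energy $R$. The second derivative of their cost at $\alpha=0$ is
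\[
\int_0^T\big(D_x^2W(t,\gamma)h\cdot h-D_xW(t,\gamma)\cdot(\gamma-x)\big)dt=\sigma^{-1}Q(h,h),
\]
by \eqref{EL} and an integration by parts. It is nonnegative by optimality.
\end{proof}

\subsection{Proof of the dimension bound}

For $(y,\sigma)\in\T^d\times\R$, let $t\mapsto\Pi_t(y,\sigma)$ be the solution of $\ddot\gamma=\sigma D_xW(t,\gamma)$ with $\gamma(T)=y$ and $\dot\gamma(T)=0$. Each map $\Pi_t$ is of class $C^1$. Let $\mathcal O$ be the set of $(y,\sigma)\in\T^d\times[0,1]$ for which this curve is optimal and satisfies \eqref{EL}. The set $\mathcal O$ is compact, and every optimal curve comes from one of its points.

\begin{proposition}\label{submersion}
For $t\in(0,T]$, the differential of $\Pi_t$ has rank $d$ at every point of $\mathcal O$.
\end{proposition}

\begin{proof}
This is clear for $t=T$. Let $t<T$, fix a point of $\mathcal O$ with curve $\gamma$, and let $a\in\R^d$ be orthogonal to the range of the differential. Let $Z$ solve
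\[
\ddot Z=\sigma D_x^2W(\cdot,\gamma)Z,\qquad Z(t)=0,\qquad\dot Z(t)=a.
\]
The field $Y_i=\partial_{y_i}\Pi$ solves the same equation, with $Y_i(T)=\mathbf e_i$ and $\dot Y_i(T)=0$. The Wronskian $\dot Z\cdot Y_i-Z\cdot\dot Y_i$ is constant and vanishes at time $t$. Hence $\dot Z(T)=0$.

The field $Y=\partial_\sigma\Pi$ solves $\ddot Y=\sigma D_x^2W\,Y+D_xW$ with $Y(T)=\dot Y(T)=0$. Therefore
\[
0=\big[Z\cdot\dot Y-\dot Z\cdot Y\big]_t^T=\int_t^TZ\cdot D_xW=-\frac1\sigma\int_t^T\dot Z\cdot\dot\gamma.
\]
So $h:=Z\mathbf 1_{[t,T]}$ belongs to $\mathcal H_\gamma$. An integration by parts gives
\begin{equation}\label{corner}
Q(h,k)=-a\cdot k(t)=-\int_0^T\mathbf 1_{[0,t]}\,a\cdot\dot k,\qquad\forall k\in\mathcal H.
\end{equation}
In particular $Q(h,h)=0$. By Lemma \ref{KKT} and the Cauchy--Schwarz inequality, $Q(h,\cdot)$ vanishes on $\mathcal H_\gamma$. Thus $a\mathbf 1_{[0,t]}$ is a multiple of $\dot\gamma$ in $L^2$. Since $\dot\gamma$ is continuous, $a=0$.
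\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(1) Let $U$ be differentiable at $x$ and let $\gamma$ be optimal from $x$. We have $U(x+z)\le\A^m(\gamma+z)$, with equality at $z=0$. By \eqref{EL},
\[
DU(x)=\int_0^TD_xW(t,\gamma)\,dt=-\dot\gamma(0)/\sigma.
\]
Take $p=-DU$ and apply Rademacher's theorem.

(2) The case $t=0$ follows from (A2), so let $t>0$. By Proposition \ref{submersion} and compactness, $\mathcal O$ is covered by finitely many bounded bi-Lipschitz charts in which $\Pi_t$ is the projection that forgets the last coordinate. Hence $\mathcal O\cap\Pi_t^{-1}(\mathbb B_r)$ is covered by $C/r$ sets of diameter at most $Cr$. The same is true of its image under the Lipschitz map $\Pi_0$. Almost every agent located in $\mathbb B_r$ at time $t$ started in this image, so
\[
m(t)(\mathbb B_r)\le m_0\big(\Pi_0(\mathcal O\cap\Pi_t^{-1}(\mathbb B_r))\big)\le Cr^{-1}r^d.
\]

(3) A minimizer of $\A^m$ without the budget satisfies $|\dot\gamma(t)|\le\Lambda_*(T-t)$, so its energy is at most $\Lambda_*^2T^3/3=R$. The optimal curves are therefore exactly the unconstrained minimizers. We may take $\sigma=1$ in \eqref{ivp}, which shows that $P$ is strict.

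In addition, $Q$ is now positive semidefinite on all of $\mathcal H$. Identity \eqref{corner} only used that $a$ is orthogonal to the range of $\partial_y\Pi_t$, and it now forces $a=0$. So $\partial_y\Pi_t$ is invertible on $\mathcal O\cap\{\sigma=1\}$. The covering argument then needs only $C$ sets and gives $m(t)(\mathbb B_r)\le Cr^d$.
\end{proof}

\section{Non-existence of strict relaxed MFC equilibria}\label{sec3}

\subsection{Proof of the existence of extremals with constant energy}

In this subsection and the next, curves are real valued. The parameter $s$, which stays close to $1$, will be proportional to $\sigma$.

We call $\Phi\in C^\infty(\R)$ a \emph{wall} if $\Phi=0$ on $(-\infty,0]$, $0<\Phi'\le2$ on $(0,\infty)$, and $\Phi(+\infty)=+\infty$. For $s>0$, the solution of
\[
\ddot\xi=-\tfrac s2\Phi'(\xi),\qquad\xi(0)=0,\qquad\dot\xi(0)=1
\]
satisfies $\dot\xi^2=1-s\Phi(\xi)$. It turns back once and returns to $0$ with velocity $-1$, at a time $t_\Phi(s)$. Seen from a frame in which the wall has velocity $1$, the reflection uses the energy
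\[
\EE_\Phi(s):=\int_0^{t_\Phi(s)}(1+\dot\xi)^2dt.
\]

\begin{lemma}\label{wall}
There are constants $T_w,E_w>0$ with the following property. For every function $\EE$ that is smooth near $1$ and has $\EE(1)=E_w$, there is a wall $\Phi$ such that $t_\Phi(1)=T_w$ and $\EE_\Phi=\EE$ near $1$.
\end{lemma}

The proof is in Appendix \ref{appC}. Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,0]$, $\Psi>0$ on $(0,\infty)$ and $\Psi=1$ on $[1,\infty)$. Given a wall $\Phi$, define
\begin{equation}\label{V0}
V^0(t,y):=4\Psi(y-t-1)-2\Psi'(t-2)\,y-\tfrac12\Phi(y-t-8).
\end{equation}
The three terms are the step, the braking pulse and the wall. We have $|V^0_y|\le C_0:=6\|\Psi'\|_\infty+1$. Let $g_{a,s}$ solve
\[
\ddot g=sV^0_y(t,g),\qquad g(0)=a,\qquad\dot g(0)=2s.
\]

\begin{lemma}\label{gadget}
There are constants $T_0>3$ and $E_0>0$ with the following property. For every function $\EE$ that is smooth near $1$ and has $\EE(1)=E_0$, there is a wall $\Phi$ such that, for $(a,s)$ near $(0,1)$:
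\begin{enumerate}
\item[(1)] $g_{a,s}$ is constant on $[T_0-1,T_0]$ and $\int_0^{T_0}\dot g_{a,s}^2\,dt=\EE(s)$;
\item[(2)] $V^0_y(t,\cdot)$ vanishes near $g_{a,s}(t)$ for $t\in[0,\frac12]\cup[T_0-1,T_0]$;
\item[(3)] $\partial_ag_{a,s}$ has exactly one zero in $[0,T_0]$, which is interior, and $(\partial_ag_{a,s}(t))^2=H(g_{a,s}(t)-t,s)$, where
\[
H(w,s):=\Big(1+\frac{8s}{(2s-1)^2}\Psi(w-1)\Big)\big(1-s\Phi(w-8)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be any wall with $t_\Phi(1)=T_w$. The function $w(t):=g_{a,s}(t)-t$ satisfies
\[
\ddot w=s\big(4\Psi'(w-1)-2\Psi'(t-2)-\tfrac12\Phi'(w-8)\big),\qquad w(0)=a,\qquad\dot w(0)=2s-1.
\]
We follow it through three stages.

\emph{The step, $0\le t\le2$.} Here $\dot w^2=(2s-1)^2+8s\Psi(w-1)$. For $(a,s)=(0,1)$ we have $w(1)=1$ and $2<w(2)\le4$. So nearby solutions have crossed the step at time $2$. Since $(2s-1)^2+8s=(2s+1)^2$, they have $\dot w(2)=2s+1$.

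\emph{The pulse, $2\le t\le3$.} Here $\dot w=2s+1-2s\Psi(t-2)$. Thus $\dot w(3)=1$ \emph{for every} $s$ near $1$. For $(a,s)=(0,1)$ we have $w(3)\le7$, so nearby solutions have not yet met the wall.

\emph{The wall, $t\ge3$.} The solution reaches $w=8$ at time $11-w(3)$ and is reflected. As long as $w>2$, we have $\dot w^2=1-s\Phi(w-8)$. After the reflection $\dot w=-1$, that is, $\dot g=0$.

Put $T_0:=13-w(3)+T_w$, with $w(3)$ evaluated at $(a,s)=(0,1)$. This number does not depend on $\Phi$. For $(a,s)=(0,1)$ we have $6\le w\le7$ on $[T_0-1,T_0]$. This proves (2) and the first claim in (1).

The field $Z=\partial_ag_{a,s}$ solves the linearized equation with $Z(0)=1$ and $\dot Z(0)=0$. In the first and third stages the equation for $w$ is autonomous, so $\dot w$ also solves the linearized equation. In the second stage $\ddot Z=0$. Since $\ddot w=0$ at $t=0,2,3$, we get
\[
Z=\frac{\dot w}{2s-1}\ \text{ on }[0,2],\qquad Z=\frac{2s+1}{2s-1}\ \text{ on }[2,3],\qquad Z=\frac{2s+1}{2s-1}\,\dot w\ \text{ on }[3,T_0].
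\]
This proves (3). The velocity $\dot g$ equals $2s$, $2s+2$, $2$, $0$ at the times $0,2,3,T_0$. Therefore
\[
\partial_a\int_0^{T_0}\dot g^2\,dt=2\int_0^{T_0}\dot g\dot Z\,dt=\frac{(2s+2)^2-(2s)^2}{2s-1}-4\,\frac{2s+1}{2s-1}=0.
\]
So the energy equals $\EE_1(s)+\EE_\Phi(s)$, where $\EE_1(s)$ is the energy used by $g_{0,s}$ before it reaches the wall. The function $\EE_1$ is smooth and independent of $\Phi$. Set $E_0:=\EE_1(1)+E_w$, and choose $\Phi$ by applying Lemma \ref{wall} to $\EE-\EE_1$.
\end{proof}

We now compress this motion into a short final time interval. Almost all of the budget is spent earlier, under a uniform force, and this is what gives the sharp constant. Potentials are defined on $[-1,T]$ for later convenience. Energies and costs always refer to $[0,T]$.

\begin{proposition}\label{family}
Let $\Lambda_1>\Lambda_*$. There are $b>0$, $T_1\in(0,T)$ and smooth functions $V:[-1,T]\times\R\to\R$ and $\lambda:[-1,T]\to[0,\infty)$, both vanishing for $t\ge T_1$, such that
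\begin{equation}\label{bounds}
|V_x(t,x)|+\lambda(t)\le\Lambda_1,\qquad|V_x(t,x)-V_x(t,y)|\le\lambda(t)
\end{equation}
for all $t,x,y$, and such that the solutions $\gamma_{x,s}$ of
\[
\ddot\gamma=sV_x(t,\gamma),\qquad\gamma(0)=x,\qquad\dot\gamma(0)=sb
\]
have the following properties for $(x,s)$ in a neighborhood $N$ of $(0,1)$.
\begin{enumerate}
\item[(1)] $\gamma_{x,s}$ is constant on $[T_1,T]$, and $E(\gamma_{x,s})=R$.
\item[(2)] $\gamma_{x,s}(t)=x+sB(t)$ for $t\le T/2$, where $B(0)=0$ and $\dot B>0$.
\item[(3)] $\partial_x\gamma_{x,s}$ has exactly one zero in $[0,T]$, which is interior.
\item[(4)] If $t\in(0,T]$ and $\partial_s\gamma_{x,s}(t)=0$, then $\partial_x\gamma_{x,s}(t)\ne0$ and $\partial_x\partial_s\gamma_{x,s}(t)\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\Lambda_1^2T^3/3>R$, there is a smooth $\beta_1\ge0$ on $[-1,T]$, vanishing near $T$, with $|\dot\beta_1|\le\Lambda_1$ and $\int_0^T\beta_1^2>R$. Choose $\eta>0$ so small that $t_0:=T-\eta T_0>T/2$, that $\beta_1=0$ near $[t_0,T]$, and that
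\[
3C_0\eta\le\Lambda_1,\qquad4\eta^4T+\eta^5E_0<R.
\]
For a suitable $c\in(0,1)$, the function $\beta:=2\eta^2+c\beta_1$ satisfies $\int_0^{t_0}\beta^2=R-\eta^5E_0$. Put $B(t):=\int_0^t\beta$ and $b:=\beta(0)$. Apply Lemma \ref{gadget} to
\[
\EE(s):=\eta^{-5}\Big(R-s^2\int_0^{t_0}\beta^2\,dt\Big).
\]
The constants $C_0,T_0,E_0$ do not depend on $\EE$, so these choices are not circular.

Let $\vartheta\in C_c^\infty((0,T_0);[0,1])$ equal $1$ on $[\frac12,T_0-\frac12]$, and extend it by zero. With $\tau:=(t-t_0)/\eta$, define $\lambda(t):=2C_0\eta\,\vartheta(\tau)$ and
\[
V(t,x):=\begin{cases}\dot\beta(t)\,x,&t\le t_0,\\[2pt]
\eta^4\vartheta(\tau)\,V^0\big(\tau,\eta^{-3}(x-B(t_0))\big),&t\ge t_0.\end{cases}
\]
Both functions vanish near $t_0$ and near $T$. They are smooth and satisfy \eqref{bounds}. For $t\le t_0$ we have $\gamma_{x,s}(t)=x+sB(t)$. By Lemma \ref{gadget}(2) the cutoff does not affect the solutions, so for $t\ge t_0$
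\[
\gamma_{x,s}(t)=B(t_0)+\eta^3g_{a,s}(\tau),\qquad a=\eta^{-3}\big(x+(s-1)B(t_0)\big).
\]
The total energy is $s^2\int_0^{t_0}\beta^2+\eta^5\EE(s)=R$, and $\partial_x\gamma_{x,s}=\partial_ag_{a,s}$ for $t\ge t_0$. This gives (1)--(3), with $T_1$ close to $T$.

For (4), write $w=g_{a,s}(\tau)-\tau$ when $t\ge t_0$, and regard $w$ as a function of $(x,s)$. If $t\le t_0$ or $w\le1$, the curve has not entered the step, and $\partial_s\gamma_{x,s}(t)=B(t)>0$. So $\partial_s\gamma_{x,s}(t)=0$ implies $w>1$ and $\partial_sw=0$. Differentiating the identity in Lemma \ref{gadget}(3) gives
\begin{align*}
2\,\partial_x\gamma_{x,s}\;\partial_s\partial_x\gamma_{x,s}
={}&-\frac{8(2s+1)}{(2s-1)^3}\Psi(w-1)\big(1-s\Phi(w-8)\big)\\
&-\Big(1+\frac{8s}{(2s-1)^2}\Psi(w-1)\Big)\Phi(w-8).
\end{align*}
Here $\Psi(w-1)>0$. The numbers $1-s\Phi(w-8)$ and $\Phi(w-8)$ are nonnegative and not both zero. So the right-hand side is negative.
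\end{proof}

\subsection{Proof of the optimality of the extremals}

By Proposition \ref{family}(3), the extremals pass through a focal point, so the usual sufficient conditions do not apply. Instead, we compare each competitor with the member of the family that meets it just after the focal time.

\begin{proposition}\label{optimal}
In the setting of Proposition \ref{family}, let $\Lambda_2>\Lambda_1$. There are $\delta>0$, a compact interval $I\supset[1-\delta,1+\delta]$ with $[-\delta,\delta]\times I\subset N$, and $W\in C^\infty([-1,T]\times\R)$ with the following properties. We have $|W_x|\le\Lambda_2$, and $W=0$ for $t\ge T_1$. For $|x|\le\delta$, the set $\mathcal S(x)$ of minimizers of
\[
\frac12E(\gamma)+\int_0^TW(t,\gamma)\,dt\qquad\text{subject to}\quad\gamma(0)=x,\quad E(\gamma)\le R
\]
satisfies
\[
\{\gamma_{x,s}:|s-1|\le\delta\}\subset\mathcal S(x)\subset\{\gamma_{x,s}:s\in I\}.
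\]
\end{proposition}

\begin{proof}
Put $\sigma_0:=\Lambda_1/\Lambda_2<1$. Shrink $N$ to an open rectangle on which $0<s<1/\sigma_0$, and fix a compact interval $I$, with $1$ in its interior, such that $\{0\}\times I\subset N$. Write $\bar\gamma:=\gamma_{0,1}$ and
\[
\mathcal C(\gamma):=\frac{\sigma_0}2E(\gamma)+\int_0^TV(t,\gamma)\,dt.
\]
Let $(x,s)\in N$ and $\gamma=\gamma_{x,s}+h$ with $h\in H^1$. Proposition \ref{family}(1) and an integration by parts give
\begin{equation}\label{identity}
\begin{aligned}
\mathcal C(\gamma)-\mathcal C(\gamma_{x,s})={}&\frac12\Big(\frac1s-\sigma_0\Big)(R-E(\gamma))-b\,h(0)\\
&+\int_0^T\Big(\frac{\dot h^2}{2s}+V(t,\gamma)-V(t,\gamma_{x,s})-V_x(t,\gamma_{x,s})h\Big)dt.
\end{aligned}
\end{equation}
Taking for $\gamma$ a neighboring member of the family shows that the differential of $(x,s)\mapsto\mathcal C(\gamma_{x,s})$ is $-b\,dx$. Hence
\begin{equation}\label{samecost}
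\mathcal C(\gamma_{x,s})=\mathcal C(\bar\gamma)-bx,\qquad\forall(x,s)\in N.
\end{equation}

\emph{Step 1: a coercive form.} Let $t_f$ be the zero of $Z_0:=\partial_x\gamma_{x,s}|_{(0,1)}$. This function solves $\ddot Z=V_{xx}(t,\bar\gamma)Z$, it is positive on $[0,t_f)$, and $\dot Z_0(T)=0$. Adding a small positive multiple of a solution that equals $1$ at $t_f$, we obtain a solution $Z_1$ that is positive on $[0,t_f]$. By Proposition \ref{family}(4), $\partial_s\gamma_{x,s}(t_f)\ne0$ at $(0,1)$. So we can fix $t_*\in(t_f,T)$ such that
\[
Z_1>0\ \text{ on }[0,t_*],\qquad\partial_s\gamma_{x,s}(t_*)\big|_{(0,1)}\ne0.
\]
Wherever a solution $Z$ does not vanish, we have Jacobi's identity
\[
\dot h^2+V_{xx}(t,\bar\gamma)h^2=Z^2\Big(\frac d{dt}\frac hZ\Big)^2+\frac d{dt}\Big(\frac{\dot Z}Zh^2\Big).
\]
Use it with $Z_1$ on $[0,t_*]$ and with $Z_0$ on $[t_*,T]$. If $h(0)=h(t_*)=0$, all boundary terms vanish. Poincar\'e's inequality for $h/Z$ on each interval then gives $c>0$ such that
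\begin{equation}\label{coercive}
\int_0^T\big(\dot h^2+V_{xx}(t,\bar\gamma)h^2\big)dt\ge c\|h\|_{H^1}^2\qquad\text{whenever }h(0)=h(t_*)=0.
\end{equation}

\emph{Step 2: nearby competitors.} The map $(x,s)\mapsto(x,\gamma_{x,s}(t_*))$ is a local diffeomorphism at $(0,1)$. Let $E(\gamma)\le R$ and $\|\gamma-\bar\gamma\|_\infty\le\delta_0$, with $\delta_0$ small. Then there is $(x,s)=(0,1)+O(\delta_0)$ in $N$, with $s\in I$, such that $h:=\gamma-\gamma_{x,s}$ vanishes at $0$ and at $t_*$. By Taylor's formula, the integral in \eqref{identity} differs from half the left-hand side of \eqref{coercive} by $O(\delta_0)\|h\|^2_{H^1}$. We can therefore fix $\delta_0>0$ such that, for all such $\gamma$,
\begin{equation}\label{local}
\mathcal C(\gamma)\ge\mathcal C(\bar\gamma)-bx+\frac c4\|\gamma-\gamma_{x,s}\|_{H^1}^2.
\end{equation}

\emph{Step 3: distant competitors.} Choose $\rho>0$ with $2T\sqrt{\rho\Lambda_1}\le\delta_0/2$. Let $\psi\ge0$ be smooth and $1$-Lipschitz, with $\psi=0$ on $[-\rho,\rho]$ and $\psi(y)\ge|y|-2\rho$. Define
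\[
W(t,x):=\sigma_0^{-1}\big(V(t,x)+\lambda(t)\psi(x-\bar\gamma(t))\big).
\]
By \eqref{bounds}, $|W_x|\le\Lambda_2$. The cost in the statement, multiplied by $\sigma_0$, is
\[
\widetilde{\mathcal C}(\gamma):=\mathcal C(\gamma)+\int_0^T\lambda\,\psi(\gamma-\bar\gamma)\,dt.
\]
Choose $\delta\le\delta_0/2$ so small that $[1-\delta,1+\delta]\subset I$, that $[-\delta,\delta]\times I\subset N$, and that $\|\gamma_{x,s}-\bar\gamma\|_\infty\le\rho$ whenever $|x|,|s-1|\le\delta$. For these parameters, $\widetilde{\mathcal C}(\gamma_{x,s})=\mathcal C(\bar\gamma)-bx$ by \eqref{samecost}.

Let $|x|\le\delta$. The set $\mathcal S(x)$ is nonempty by the direct method. Take $\gamma\in\mathcal S(x)$ and put $h=\gamma-\bar\gamma$. By \eqref{identity} at $(0,1)$ and the second bound in \eqref{bounds},
\[
0\ge\widetilde{\mathcal C}(\gamma)-\mathcal C(\bar\gamma)+bx\ge\int_0^T\Big(\frac{\dot h^2}2-\lambda|h|+\lambda\psi(h)\Big)dt\ge\frac12E(h)-2\rho\Lambda_1T.
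\]
Thus $\|h\|_\infty\le\delta+2T\sqrt{\rho\Lambda_1}\le\delta_0$, and \eqref{local} applies. Since $\mathcal C(\gamma)\le\widetilde{\mathcal C}(\gamma)\le\mathcal C(\bar\gamma)-bx$, it shows that $\gamma=\gamma_{x,s}$ for some $s\in I$ and that the minimum of $\widetilde{\mathcal C}$ equals $\mathcal C(\bar\gamma)-bx$. Both inclusions follow.
\end{proof}

\subsection{Proof of the existence of equilibria with a prescribed law}

Assume from now on that $RT\le1/100$, and fix $\Lambda_*<\Lambda_1<\Lambda_2<\Lambda$. Take the objects given by Propositions \ref{family} and \ref{optimal}. We may assume $\delta\le1/90$. For $x=(x_1,x')\in[-\delta,\delta]\times\T^{d-1}$, we also write $\gamma_{x,s}$ for the curve $(\gamma_{x_1,s},x')$ in $\T^d$. Put
\[
\Omega:=[-\delta,\delta]\times\T^{d-1}\times[1-\delta,1+\delta].
\]
Fix $\nu_1\in\PP(\T^d)$ with a smooth density supported in $\{|x_1-\frac12|\le\frac1{90}\}$. The next result realizes \emph{every} joint law of the initial position and the multiplier on $\Omega$.

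\begin{proposition}\label{realize}
Let $\eps\in(0,1)$ and $\theta\in\PP(\Omega)$. There is a smooth function $z$ with $z(0)=0$ such that the following holds. Let $P_0^*$ be the image of $\theta$ under $(x,s)\mapsto\gamma_{x,s}$, let $P_1^*$ be the image of $\nu_1$ under $x\mapsto x+z(\cdot)\mathbf e_1$, and put
\[
P^*:=(1-\eps)P_0^*+\eps P_1^*,\qquad m_0:=e_0\sharp P^*.
\]
Then $P^*$ is the only relaxed MFC equilibrium for some smooth coupling with $|D_xF|\le\Lambda$, and also for some smooth monotone coupling.
\end{proposition}

\begin{proof}
A curve in $\Gamma_T^R$ moves by at most $\sqrt{RT}\le1/10$. So the two groups of agents remain, respectively, in the disjoint slabs
\[
\Sigma_0:=\{|x_1|\le\tfrac19\},\qquad\Sigma_1:=\{|x_1-\tfrac12|\le\tfrac19\}.
\]

\emph{Step 1: the coupling.} For $\omega>0$, let
\[
z(t):=\frac{c_\omega}{\omega^2}\Big(1-\frac{\cosh\omega(T-t)}{\cosh\omega T}\Big),
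\]
where $c_\omega>0$ is determined by $E(z)=R$. Then $\ddot z=\omega^2z-c_\omega$, $\dot z(T)=0$, and $\dot z>0$ for $t<T$. As $\omega\to0$ we have $\dot z/c_\omega\to T-t$ uniformly, so $c_\omega\to\Lambda_*$. Fix $\omega$ with $c_\omega+\omega^2/\eps\le\Lambda_2$. Choose $\mathsf t\in C^\infty(\R;[-1,T])$ such that
\[
\mathsf t(z(t))=t\ \text{ for }t\in[0,T_1],\qquad\mathsf t(z(t))\in[T_1,T]\ \text{ for }t\in[T_1,T].
\]

Let $\phi\in C^\infty(\T)$ be $1$-Lipschitz and supported in $(-\frac14,\frac14)$, with $\phi(y)=y$ for $|y|\le\frac19$. Put $\varphi(x):=\phi(x_1-\frac12)$ and
\[
\zeta(\nu):=\frac1\eps\int_{\T^d}\varphi\,d(\nu-m_0),\qquad W_0(t,x):=W(t,\phi(x_1))-W(t,0).
\]
Then $|\zeta|\le1/\eps$, and $W_0(t,\cdot)$ and $\varphi$ have disjoint supports. Let $\chi\in C^\infty(\T^d;[0,1])$ equal $1$ on $\{|x_1|\le\frac14\}$ and $0$ on $\Sigma_1$. Define a kernel $K$ by its Fourier coefficients
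\[
\widehat K(k):=e^{-|k|}+\sup_{t\in[-1,T]}\big|\partial_t\widehat{W_0}(t,k)\big|,\qquad k\in\Z^d.
\]
They are positive, even and rapidly decreasing, so $K$ is real, even and smooth. The formula $\|\varsigma\|_K^2:=\int K*\varsigma\,d\varsigma=\sum_k\widehat K(k)|\widehat\varsigma(k)|^2$ defines a norm on signed measures.

For $t\in[-1,T]$, let $n(t)$ be the image of $\theta$ under $(x,s)\mapsto\gamma_{x,s}(t)$. For $\kappa>0$ and $M\ge1$, and with $\zeta=\zeta(\nu)$, set
\begin{equation}\label{coupling}
\begin{aligned}
F(x,\nu):={}&W_0(\mathsf t(\zeta),x)+\kappa\chi(x)\,K*\big(\chi\nu-(1-\eps)\,n(\mathsf t(\zeta))\big)(x)\\
&+M(\omega^2\zeta-c_\omega)\varphi(x).
\end{aligned}
\end{equation}
This is a smooth coupling, because $K*n(t)(y)=\int K(y-\gamma_{x,s}(t))\,d\theta$ is smooth in $(t,y)$. For $M=1$, the sum of the first and last terms has gradient at most $\Lambda_2$. We fix $\kappa$ so small that $|D_xF|\le\Lambda$ for $M=1$. Steps 2 and 3 apply to every $M\ge1$.

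\emph{Step 2: $P^*$ is an equilibrium.} Let $m^*$ be its flow. We have $\zeta(m^*(t))=z(t)$ and $\chi m^*(t)=(1-\eps)n(t)$. Both $W_0$ and $n$ are constant in time on $[T_1,T]$. Therefore
\[
F(x,m^*(t))=\begin{cases}W(t,x_1)-W(t,0),&x\in\Sigma_0,\\ M\ddot z(t)(x_1-\frac12),&x\in\Sigma_1.\end{cases}
\]
On $\Sigma_0$ the potential does not depend on $x'$. So the optimal curves from a point $x$ with $|x_1|\le\delta$ are those with $x'$ constant and first component in $\mathcal S(x_1)$. By Proposition \ref{optimal}, $P_0^*$ is carried by optimal curves.

For the second group, let $x\in\operatorname{spt}\nu_1$ and $\gamma=x+z\mathbf e_1+h\in\Gamma_T^R$ with $h(0)=0$. Then
\[
\int_0^T\ddot zh_1\,dt=-\int_0^T\dot z\dot h_1\,dt=\frac12\big(R-E(\gamma)+E(h)\big),
\]
and so
\[
\A^{m^*}(\gamma)-\A^{m^*}(x+z\mathbf e_1)=\frac{M-1}2\big(R-E(\gamma)\big)+\frac M2E(h).
\]
Hence $x+z\mathbf e_1$ is the only optimal curve from $x$. By Lemma \ref{reduction}, $P^*$ is an equilibrium.

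\emph{Step 3: uniqueness.} We apply the argument of Lasry and Lions \cite{LL} to each group in turn. Let $P=(1-\eps)P_0+\eps P_1$ be an equilibrium with flow $m$, split according to the initial slab. The measures $P_i$ and $P_i^*$ have the same initial law. They are carried by optimal curves for $m$ and $m^*$ respectively. Adding the two optimality inequalities gives
\begin{equation}\label{LLineq}
\int_0^T\!\!\int_{\Sigma_i}\big(F(x,m(t))-F(x,m^*(t))\big)\,(e_t\sharp P_i-e_t\sharp P_i^*)(dx)\,dt\le0,\qquad i=0,1.
\end{equation}
For $i=1$ the left-hand side is $M\omega^2\int_0^T|\zeta(m(t))-z(t)|^2dt$. Thus $\zeta(m(t))=z(t)$ for all $t$. For $i=0$ it then equals $\kappa(1-\eps)\int_0^T\|e_t\sharp P_0-n(t)\|_K^2dt$. Thus $e_t\sharp P_0=n(t)$, and $F(\cdot,m(t))=F(\cdot,m^*(t))$ for all $t$.

By Step 2, $P_1=P_1^*$. Also, $P_0$ is the image of a probability measure $\theta'$ on $[-\delta,\delta]\times\T^{d-1}\times I$ under the continuous injective map $(x,s)\mapsto\gamma_{x,s}$. By Proposition \ref{family}(2), the measures $\theta$ and $\theta'$ have the same image under $(x,s)\mapsto(x_1+sB(t),x')$ for each $t\in[0,T/2]$. We conclude as in the Cram\'er--Wold theorem. For $k'\in\Z^{d-1}$, the real analytic function
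\[
(\xi_1,\xi_2)\mapsto\int e^{i(\xi_1x_1+\xi_2s+2\pi k'\cdot x')}\,d(\theta-\theta')
\]
vanishes on the lines $\xi_2=B(t)\xi_1$. Their union has nonempty interior, so the function vanishes identically. Hence $\theta'=\theta$ and $P=P^*$.

\emph{Step 4: monotonicity for large $M$.} Put
\[
G_0(\zeta,x):=W_0(\mathsf t(\zeta),x)-\kappa(1-\eps)K*n(\mathsf t(\zeta))(x).
\]
Since $\chi W_0=W_0$, the first line of \eqref{coupling} equals $\chi G_0(\zeta,\cdot)+\kappa\chi K*(\chi\nu)$. We have $|\partial_t\widehat{n(t)}(k)|\le C|k|$. With the choice of $K$, this gives $|\partial_\zeta\widehat{G_0}(\zeta,k)|\le C(1+|k|)\widehat K(k)$ for $|\zeta|\le1/\eps$.

Let $\nu,\nu'\in\PP(\T^d)$, and write $\varsigma=\chi(\nu-\nu')$ and $\Delta=\zeta(\nu)-\zeta(\nu')$. The Cauchy--Schwarz inequality for Fourier series yields
\[
\int_{\T^d}\big(F(x,\nu)-F(x,\nu')\big)(\nu-\nu')(dx)\ge\kappa\|\varsigma\|_K^2-C|\Delta|\,\|\varsigma\|_K+M\eps\omega^2\Delta^2,
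\]
with $C$ independent of $M$. The right-hand side is nonnegative once $4\kappa M\eps\omega^2\ge C^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We apply Proposition \ref{realize} to three measures $\theta$. In each case the $x$-marginal of $\theta$ is $\varrho(x_1)\,dx$, where $\varrho$ is a smooth probability density with compact support in $(-\delta,\delta)$. So $m_0$ has a smooth density.

(a) Let $s$ be uniform on $[1-\delta,1+\delta]$ and independent of $x$. The map $s\mapsto\gamma_{x,s}$ is injective, so the conditional laws in the first group have no atoms. Suppose a field $v$ as in the statement existed. Then, for some $t\in(0,T/2)$,
\[
s\dot B(t)=v_1\big(t,x+sB(t)\mathbf e_1\big)\qquad\text{for $\theta$-a.e.\ }(x,s).
\]
The pair $(x+sB(t)\mathbf e_1,s)$ has an absolutely continuous law on $\T^d\times\R$. Such a law gives no mass to the graph of a Borel function, which is a contradiction.

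(b) By Proposition \ref{family}(4), $\partial_s\gamma_{x_1,s}(T)\ne0$ at some point of $(-\delta,\delta)\times(1-\delta,1+\delta)$. The implicit function theorem gives a constant $c$ and a smooth function $S$, defined on an open subinterval of $(-\delta,\delta)$ with values in $(1-\delta,1+\delta)$, such that $\gamma_{x_1,S(x_1)}(T)=c$. Take $\varrho$ supported in this subinterval, and let $\theta$ be carried by the graph $s=S(x_1)$. Then $P^*$ is strict. By Proposition \ref{family}(1), the whole first group lies on $\{x_1=c\}$ for $t\in[T_1,T]$.

(c) Let $\theta$ be carried by the graph $s=S(x_1)$, where $S$ is now the function of Lemma \ref{sawyer}. Again $P^*$ is strict. For each $t\in(0,T]$, Proposition \ref{family}(4) shows that the lemma applies to $\Pi(x_1,s)=\gamma_{x_1,s}(t)$. So the first marginal of $n(t)$ is singular, and hence so is $n(t)$. The distribution of the second group is a translate of $\nu_1$, which is absolutely continuous.
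\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The condition $R\ge\Lambda^2T^3/3$ means $\Lambda\le\Lambda_*$. It is necessary by Theorem \ref{thm2}(a).

For the converse we use \cite[Theorem 3.1]{FS}. It applies on $\R^d$ to a compactly supported initial law and a continuous running cost that is convex in the control, with quadratic growth from above and below. It gives a measure on curves, with that initial law, carried by the unconstrained minimizers for its own flow. Apply it to the periodic lift of $F$ and project to $\T^d$. If $\Lambda\le\Lambda_*$, these minimizers have energy at most $R$. So we obtain a relaxed MFC equilibrium, and it is strict by Theorem \ref{thm1}(3).
\end{proof}

\begin{remark}
The second group is needed only because the Lagrangian in \cite{MWX} is autonomous. If explicit dependence on time is allowed, take $m_0=n(0)$ and
\[
F(t,x,\nu)=W_0(t,x)+\kappa K*(\nu-n(t))(x)
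\]
with $\kappa$ small. The parts of Steps 2 and 3 that concern the first group show that $P_0^*$ is the only equilibrium. Properties (a)--(c) then hold with $\eps=0$, for a coupling that is monotone and also satisfies $|D_xF|\le\Lambda$.
\end{remark}

\appendix

\section{Notations}\label{appA}

\begin{itemize}
\item $\T^d=\R^d/\Z^d$. Curves in $\T^d$ are lifted to $\R^d$ whenever we add them. We write $x=(x_1,x')$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. For $d=1$ the variable $x'$ is absent.
\item $\PP(X)$ is the set of Borel probability measures on $X$, with narrow convergence. The symbol $\sharp$ denotes push-forward, $e_t(\gamma)=\gamma(t)$, and $\pi_1(\gamma,\mu)=\gamma$.
\item $\mathbb B_r$ is any closed ball of radius $r$, and $\mathbf 1_A$ is the indicator function of $A$.
\item For a signed measure or a function $\varsigma$ on $\T^d$, we put $\widehat\varsigma(k)=\int e^{-2\pi ik\cdot x}\varsigma(dx)$.
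\item Bounds on $|D_xF|$ are understood on all of $\T^d\times\PP(\T^d)$. The constant $C$ may change from line to line.
\end{itemize}

\section{Measure theory}\label{appB}

The following lemma adapts Sawyer's universal function for Besicovitch sets \cite{Saw}; see also \cite{Wis}. The idea of a graph that is nearly affine, with every slope, along suitable scales comes from there. We prove the form that we need.

\begin{lemma}\label{sawyer}
For $\delta>0$ there is a Borel function $S:\R\to[1-\delta,1+\delta]$ with the following property. Let $\Pi(x,s)$ be a real function of class $C^2$ near $[-\delta,\delta]\times[1-\delta,1+\delta]$, and suppose that $\Pi_s$ and $\Pi_{sx}$ have no common zero in this square. Then the image of Lebesgue measure on $(-\delta,\delta)$ under $x\mapsto\Pi(x,S(x))$ is singular.
\end{lemma}

\begin{proof}
Let $\ell_n=2^{-n^2}$, $x_n=\ell_n\lfloor x/\ell_n\rfloor$ and $I_n(x)=[x_n,x_n+\ell_n)$. Choose a sequence $(q_n)$ with $|q_n|\le\delta n$ that has every real number as a limit point. Set
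\[
S(x):=1+\sum_{n\ge1}q_n(x_{n+1}-x_n).
\]
Since $\sum n\ell_n<1$, we have $|S-1|\le\delta$. If $y\in I_n(x)$, then $y_j=x_j$ for $j\le n$, so
\[
S(y)-S(x)=q_n(y-x)+O\Big(\sum_{j>n}j\ell_j\Big)=q_n(y-x)+o(\ell_n).
\]
Let $g$ be of class $C^1$ near $(x,S(x))$ and let $q\in\R$. Along a subsequence with $q_n\to q$, we obtain
\begin{equation}\label{slope}
g(y,S(y))-g(x,S(x))=(g_x+qg_s)(x,S(x))\,(y-x)+o(\ell_n),
\end{equation}
uniformly in $y\in I_n(x)$.

Let $\mathcal Z:=\{x\in(-\delta,\delta):\Pi_s(x,S(x))=0\}$. For $x\in\mathcal Z$, apply \eqref{slope} with $g=\Pi_s$ and $q=0$. It shows that $|\mathcal Z\cap I_n(x)|=o(\ell_n)$ along a subsequence. So no point of $\mathcal Z$ is a density point, and $\mathcal Z$ is a null set.

For $x\in(-\delta,\delta)\setminus\mathcal Z$, apply \eqref{slope} with $g=\Pi$ and $q=-(\Pi_x/\Pi_s)(x,S(x))$. Along a subsequence, the image measure gives mass at least $\ell_n$ to an interval of length $o(\ell_n)$ centered at $\Pi(x,S(x))$. Thus the image measure is carried by the points where its upper density is infinite. By Lebesgue's differentiation theorem, these points form a null set.
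\end{proof}

\section{Proof of Lemma \ref{wall}}\label{appC}

Given a wall $\Phi$, let $X$ be its inverse on $[0,\infty)$, and define
\[
A_X(\ell):=\int_0^\ell\sqrt{\ell-y}\,X'(y)\,dy,\qquad\text{so that}\qquad A_X'(\ell)=\frac12\int_0^\ell\frac{X'(y)}{\sqrt{\ell-y}}\,dy.
\]
The function $X'$ is integrable near $0$ and smooth on $(0,\infty)$, so $A_X$ is smooth on $(0,\infty)$. Put $\ell=1/s$. During the reflection, $|\dot\xi|=\sqrt{1-\Phi(\xi)/\ell}$ and $\int\dot\xi\,dt=0$. The substitution $y=\Phi(\xi)$ gives
\begin{equation}\label{abel}
t_\Phi(1/\ell)=4\sqrt\ell\,A_X'(\ell),\qquad\EE_\Phi(1/\ell)=4\sqrt\ell\,A_X'(\ell)+\frac2{\sqrt\ell}A_X(\ell).
\end{equation}

We start from the wall $\Phi_0(\xi)=\xi e^{-1/\xi}$, $\xi>0$. It satisfies $0<\Phi_0'<1$, so its inverse $X_0$ has $X_0'>1$. Write $A_0=A_{X_0}$, and set
\[
T_w:=4A_0'(1),\qquad E_w:=4A_0'(1)+2A_0(1).
\]
Given $\EE$, let $A$ be the solution near $\ell=1$ of the linear equation
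\[
4\sqrt\ell\,A'+\frac2{\sqrt\ell}A=\EE(1/\ell),\qquad A(1)=A_0(1).
\]
Since $\EE(1)=E_w$, we also have $A'(1)=A_0'(1)$. Let $\chi_0\in C_c^\infty((-1,1))$ equal $1$ near $0$. For small $\rho>0$, put
\[
\alpha(\ell):=\chi_0\Big(\frac{\ell-1}\rho\Big)\big(A(\ell)-A_0(\ell)\big).
\]
The function $A-A_0$ and its derivative vanish at $1$, so $|\alpha''|\le C$ uniformly in $\rho$. Following Abel's inversion formula, define
\[
X_1(y):=\frac2\pi\int_0^y\frac{\alpha'(r)}{\sqrt{y-r}}\,dr,\qquad\text{so that}\qquad X_1'(y)=\frac2\pi\int_0^y\frac{\alpha''(r)}{\sqrt{y-r}}\,dr.
\]
The function $X_1$ is smooth and vanishes on $[0,1-\rho]$. Since $\alpha''$ is supported in an interval of length $2\rho$, we have $|X_1'|\le C\sqrt\rho$ everywhere. Fix $\rho$ such that $|X_1'|\le\frac12$.

Then $X:=X_0+X_1$ satisfies $X'\ge\frac12$ and coincides with $X_0$ near $0$. Its inverse, extended by zero, is therefore a wall $\Phi$. Fubini's theorem and the identity $\int_r^\ell((\ell-y)(y-r))^{-1/2}dy=\pi$ give $A_X'=A_0'+\alpha'$. Hence $A_X=A_0+\alpha$, which equals $A$ near $1$. By \eqref{abel}, $t_\Phi(1)=T_w$ and $\EE_\Phi=\EE$ near $1$. \qed

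\end{document}
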